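\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\tb}{\widetilde{\beta}}
\newcommand{\hS}{\widehat{\Sigma}}
\newcommand{\hD}{\widehat{\Delta}}

\begin{document}

\title{\bfseries Proving the Oracle Property of the Adaptive Weighted Group Fused LASSO Using One Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Adaptive Weighted Group Fused LASSO is meant to find the nonzero coefficients, the active groups, and the jumps of a regression vector at the same time. Reed and Pramanik (2026) state an oracle theorem to this effect. We show by a four-predictor example that the theorem is false as printed, and we give a short proof of a corrected version. The corrected hypotheses follow from conditions that the original proof already uses. The argument rests on one inequality: projecting a vector onto the true model, in the inner product of the design, lowers the penalized objective. It needs no subgradients, dual certificate, cone condition, or preliminary rate of convergence.
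\end{abstract}

\noindent{\bf Keywords:} Oracle property, Adaptive penalization, Coefficient fusion, Exact penalty.

\section{Introduction:}

Regression coefficients can be sparse, organized in groups, and constant over runs of neighboring predictors. The adaptive LASSO \citep{zou}, the group LASSO \citep{yuan}, and the fused LASSO \citep{tib} each exploit one of these features. For a study of mathematics proficiency in Alabama schools, \citet{rp}, henceforth RP, add all three penalties to a weighted least-squares loss. A closely related estimator was used in neuroimaging by \citet{beer}.

The main theoretical claim of RP is an oracle property, their Theorem~20. Its first part, repeated as their Theorem~22, says that the support, the active groups, and the jumps are all recovered with probability tending to one. Its second part says that the estimator lies within $o_p(n^{-1/2})$ of an oracle least-squares fit. This paper corrects that theorem and simplifies its proof.

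\subsection{Background Literature:}

Oracle properties are known for several neighboring procedures. These include the adaptive generalized fused LASSO in fixed dimension \citep{viallon}, the adaptive sparse group LASSO \citep{poignard}, and adaptive fused group quantile regression \citep{ciuperca}. Three methods of proof are relevant here.

\begin{enumerate}
\item \textbf{A rate followed by optimality conditions.} One bounds the estimation error and then inserts the bound into the Karush--Kuhn--Tucker system. RP take this route. They pass through a score bound, a basic inequality, a cone condition, a restricted eigenvalue bound, and an $\ell_2$ rate (their Lemmas~11--14 and Proposition~15). They then treat coordinates, groups, and jumps separately (their Propositions~17--19).

\item \textbf{A primal--dual witness.} One solves the problem restricted to the true model, constructs a dual vector, verifies its strict feasibility, and deduces that there is no other solution \citep{wainwright}. \citet{lst} carry this out for general losses and for penalties that split into an active and an inactive part. Theirs is the closest general framework, and we borrow the splitting.

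\item \textbf{Local comparison with a projection.} Near the truth, one compares the objective at a point with its value after the inactive coordinates are deleted \citep[Lemma~1]{fanli}, or after the coefficients are averaged within the true blocks \citep{kfw}. The latter paper also shows how the square root of the block length enters the required fusion penalty.
\end{enumerate}

\subsection{Our Contribution:}

Our proof is a variant of the third method, in the spirit of exact penalization \citep{clarke}. We replace the Euclidean projection by the projection in the inner product of the design, which is the partialling-out of \citet{fw}. The cross term in the loss is then exactly zero. That term is the reason the first and third methods have to localize the estimator. Without it the comparison holds on all of $\R^p$, and it excludes false coordinates, false groups, and false jumps together. The resulting sufficient condition is of the same kind as strict dual feasibility in the second method, but no dual object is constructed.

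The paper answers two questions.

\begin{enumerate}
\item \emph{Can the theorem be proved exactly as printed?} No. Its first part is false (Proposition~\ref{prop:false}), and the hypotheses of its second part contradict each other.

\item \emph{What has to change?} The inactive penalties must dominate the shrinkage bias as well as the noise, and the fusion penalty must allow for the length of a constant block. Also, when neighboring nonzero coefficients are equal, the oracle must know this. With these changes both conclusions hold (Theorem~\ref{thm:main}), also for $p$ much larger than $n$. Every hypothesis we need follows from what RP assume or use in their proof.
\end{enumerate}

Section~2 defines the estimator and proves the projection inequality. Section~3 deduces the oracle property. Section~4 compares the result with the printed statement and gives the counterexamples, and Section~5 concludes.

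\section{Statistical Methodology}

\subsection{Model formulation:}

Let $Y=X\beta^0+\varepsilon$, where $X\in\R^{n\times p}$ has rows $x_i^\top$, $p\ge2$, and $\beta^0\ne0$. All quantities may depend on $n$. Given positive observation weights $W=\mathrm{diag}(w_1,\dots,w_n)$, put
\[
\hS=\frac1nX^\top WX,\qquad z=\frac1nX^\top W\varepsilon,\qquad \|v\|_n^2=v^\top\hS v .
\]
The loss $L_n(\beta)=(2n)^{-1}\|W^{1/2}(Y-X\beta)\|_2^2$ expands as
\begin{equation}\label{eq:loss}
L_n(\beta)=L_n(\beta^0)+\tfrac12\|\beta-\beta^0\|_n^2-z^\top(\beta-\beta^0).
\end{equation}

The coordinates are partitioned into $G$ groups, and $\beta_{(g)}$ is the subvector of group $g$. Write $(D\beta)_j=\beta_j-\beta_{j-1}$ for $2\le j\le p$. The sets to be recovered are
\[
S_0=\{j:\beta_j^0\ne0\},\qquad \A_0=\{g:\beta^0_{(g)}\ne0\},\qquad T_0=\{j:(D\beta^0)_j\ne0\},
\]
with $s_n=|S_0|$ and $q_n=|T_0|$. A \emph{block} is a maximal interval of indices on which $\beta^0$ is constant and nonzero. Let $m_n\le s_n$ be the largest block length, and let
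\[
F_0=\{j\ge2:\beta^0_j=\beta^0_{j-1}\ne0\}
\]
be the set of ties inside blocks. The true model is the subspace
\[
\M=\{\beta:\ \beta_j=0\text{ for }j\in S_0^c,\ \ (D\beta)_j=0\text{ for }j\in F_0\},
\]
which contains $\beta^0$. The oracle estimator is $\hb^{\,\M}=\arg\min_{\beta\in\M}L_n(\beta)$. When $F_0=\emptyset$ it is weighted least squares on the columns in $S_0$, which is the oracle of RP.

\subsection{Adaptive Weighted Group Fused LASSO Estimator:}

The estimator $\hb$ minimizes
\[
Q_n(\beta)=L_n(\beta)+\lambda_{1n}\sum_{j=1}^pa_j|\beta_j|+\lambda_{2n}\sum_{g=1}^Gb_g\|\beta_{(g)}\|_2+\lambda_{3n}\sum_{j=2}^pc_j|(D\beta)_j| ,
\]
where $\lambda_{1n},\lambda_{2n},\lambda_{3n}\ge0$. RP build the weights from an initial estimator $\tb$:
\[
a_j=\frac1{|\tb_j|^{\gamma_1}+\delta_n},\qquad
b_g=\frac1{\|\tb_{(g)}\|_2^{\gamma_2}+\delta_n},\qquad
c_j=\frac1{|(D\tb)_j|^{\gamma_3}+\delta_n}.
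\]
Our proof allows any nonnegative weights, with arbitrary dependence on the data. We write $\hD=\hb-\beta^0$, and we define $\widehat S,\widehat\A,\widehat T$ from $\hb$ as $S_0,\A_0,T_0$ were defined from $\beta^0$.

Split the objective as $Q_n=L_n+P+R$. Here $P$ collects the coordinate, group, and fusion terms indexed by $S_0$, $\A_0$, and $T_0$ respectively, and $R$ collects the others. Both are seminorms. By the Cauchy--Schwarz inequality and $\|Dv\|_2\le2\|v\|_2$,
\begin{equation}\label{eq:B}
P(v)\le B_n\|v\|_2,\qquad
B_n=\lambda_{1n}\|a_{S_0}\|_2+\lambda_{2n}\|b_{\A_0}\|_2+2\lambda_{3n}\|c_{T_0}\|_2 .
\end{equation}
A vector in $\M$ is zero outside $S_0$ and constant on each block. It therefore has no nonzero group outside $\A_0$ and no jump outside $T_0$, so $R$ vanishes on $\M$.

The constraints defining $\M$ are indexed by the disjoint union $N=S_0^c\cup F_0$. To each $j\in N$ we attach a linear functional $t_j$, its penalty level $\omega_j$, and a vector $u_j$ that violates this constraint only:
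\[
\begin{array}{llll}
j\in S_0^c:&\quad t_j(\beta)=\beta_j,&\quad \omega_j=\lambda_{1n}a_j,&\quad u_j=e_j;\\[3pt]
j\in F_0:&\quad t_j(\beta)=(D\beta)_j,&\quad \omega_j=\lambda_{3n}c_j,&\quad u_j=e_j+\dots+e_{k(j)}.
\end{array}
\]
Here $e_j$ is the $j$th coordinate vector and $k(j)$ is the last index of the block containing $j$. For $i,j\in N$ we have $t_i(u_j)=1$ if $i=j$ and $t_i(u_j)=0$ otherwise. Consequently, for every $\beta\in\R^p$,
\begin{equation}\label{eq:basis}
\beta-\sum_{j\in N}t_j(\beta)u_j\in\M .
\end{equation}
Dropping nonnegative terms from $R$ also gives $R(\beta)\ge\sum_{j\in N}\omega_j|t_j(\beta)|$.

If $\hS$ is positive definite on $\M$, each $\beta$ has a unique projection $\Pi\beta\in\M$ such that $y^\top\hS(\beta-\Pi\beta)=0$ for all $y\in\M$. The map $\Pi$ is linear, fixes $\M$, and depends on the data only through $X$ and $W$. Set $v_j=u_j-\Pi u_j$.

\begin{lem}[Projection inequality]\label{lem:proj}
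Suppose that $\hS$ is positive definite on $\M$ and that
\begin{equation}\label{eq:cond}
\omega_j>|z^\top v_j|+P(v_j)\qquad\text{for all }j\in N.
\end{equation}
Then $Q_n(\beta)>Q_n(\Pi\beta)$ for every $\beta\notin\M$.
\end{lem}

\begin{proof}
Let $h=\beta-\Pi\beta$. Applying $I-\Pi$ to \eqref{eq:basis} gives $h=\sum_{j\in N}t_j(\beta)v_j$. Since $h$ is $\hS$-orthogonal to $\Pi\beta-\beta^0\in\M$, equation \eqref{eq:loss} gives $L_n(\beta)-L_n(\Pi\beta)=\frac12\|h\|_n^2-z^\top h$. Using $R(\Pi\beta)=0$ and the triangle inequality for $P$, we obtain
\[
Q_n(\beta)-Q_n(\Pi\beta)\ \ge\ R(\beta)-z^\top h-P(h)\ \ge\ \sum_{j\in N}\bigl\{\omega_j-|z^\top v_j|-P(v_j)\bigr\}\,|t_j(\beta)| .
\]
If $\beta\notin\M$, some $t_j(\beta)$ is nonzero, so the sum is positive.
\end{proof}

\section{Asymptotic Properties:}

It remains to check that \eqref{eq:cond} holds with high probability. We write $\xi_n\gg\zeta_n$ when $\zeta_n/\xi_n\to0$ in probability, and a condition on an empty index set is void. Define
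\[
\rho_n=\sqrt{\frac{\log p}{n}}+B_n,\qquad
\mu_n=\min_{j\in S_0}|\beta_j^0|,\qquad
\nu_n=\min_{j\in T_0}|(D\beta^0)_j| .
\]
The two terms of $\rho_n$ measure the noise and the shrinkage bias.

\paragraph{Assumption B1: Errors.}
The triples $(Y_i,x_i,w_i)$ are independent. For constants $w_{\max}$ and $\sigma$, we have $0<w_i\le w_{\max}$ and $\mathbb E(e^{t\varepsilon_i}\mid X,W)\le e^{\sigma^2t^2/2}$ for all real $t$.

\paragraph{Assumption B2: Design.}
For constants $0<c_{\min}<c_{\max}$, with probability tending to one, the eigenvalues of $\hS_{S_0S_0}$ lie in $[c_{\min},c_{\max}]$ and $\max_j\hS_{jj}\le c_{\max}$.

\paragraph{Assumption B3: Dominance.}
\[
\lambda_{1n}\min_{j\in S_0^c}a_j\gg\rho_n,\qquad
\lambda_{3n}\min_{j\in F_0}c_j\gg\sqrt{m_n}\,\rho_n .
\]

\paragraph{Assumption B4: Signal.}
$\|\hD\|_\infty=o_p(\mu_n)$ and $\|D\hD\|_\infty=o_p(\nu_n)$.

\medskip
Assumption B4 is a hypothesis of RP's theorem, and we keep it in their form. Proposition~\ref{prop:sup} below derives it from a condition that does not involve $\hb$.

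\begin{lem}\label{lem:noise}
Under Assumption B1, let $y_1,\dots,y_k\in\R^p$, $k\le p$, be functions of $(X,W)$. Then there is $Z_n=O_p(1)$ such that $|z^\top y_j|\le Z_n\|y_j\|_n\sqrt{\log p/n}$ for all $j$.
\end{lem}

\begin{proof}
Given $(X,W)$, the sum $z^\top y_j=n^{-1}\sum_iw_i(x_i^\top y_j)\varepsilon_i$ has independent terms, so it is sub-Gaussian with variance proxy $\sigma^2w_{\max}\|y_j\|_n^2/n$. By the Chernoff and union bounds, the probability that $|z^\top y_j|>t\|y_j\|_n\sqrt{\log p/n}$ for some $j$ is at most $2p^{1-t^2/(2\sigma^2w_{\max})}$. This tends to zero as $t\to\infty$, uniformly in $p\ge2$.
\end{proof}

\begin{theorem}[Oracle property]\label{thm:main}
Suppose Assumptions B1--B3 hold. With probability tending to one, $Q_n$ has a unique minimizer $\hb$, this minimizer lies in $\M$, and
\begin{equation}\label{eq:dist}
\|\hb-\hb^{\,\M}\|_2\le 2B_n/c_{\min}.
\end{equation}
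Moreover:
\begin{enumerate}
\item[(a)] If Assumption B4 holds, then $\Pb(\widehat S=S_0,\ \widehat\A=\A_0,\ \widehat T=T_0)\to1$.
\item[(b)] If $B_n=o_p(n^{-1/2})$, then $\|\hb-\hb^{\,\M}\|_2=o_p(n^{-1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
Work on the event in B2, which is determined by $(X,W)$, and set $v_j=0$ outside it. On this event $\|y\|_n^2\ge c_{\min}\|y\|_2^2$ for $y\in\M$. Each $u_j$ is a coordinate vector or is supported in $S_0$, so $\|u_j\|_n\le\sqrt{c_{\max}}\|u_j\|_2$. By Pythagoras, $\|v_j\|_n$ and $\|\Pi u_j\|_n$ obey the same bound. Since $\Pi u_j\in\M$,
\[
\|v_j\|_2\le\|u_j\|_2+\|\Pi u_j\|_2\le\bigl(1+\sqrt{c_{\max}/c_{\min}}\bigr)\|u_j\|_2 .
\]
Lemma~\ref{lem:noise} and \eqref{eq:B} now give
\[
\max_{j\in N}\frac{|z^\top v_j|+P(v_j)}{\rho_n\|u_j\|_2}=O_p(1).
\]
We have $\|u_j\|_2=1$ on $S_0^c$ and $\|u_j\|_2\le\sqrt{m_n}$ on $F_0$. By B3, condition \eqref{eq:cond} therefore holds with probability tending to one.

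Suppose that it holds. The restriction of $Q_n$ to $\M$ is strongly convex, so it has a unique minimizer. By Lemma~\ref{lem:proj} this is the unique global minimizer $\hb$. Since $\hb^{\,\M}$ minimizes the quadratic $L_n$ on $\M$, and $Q_n(\hb)\le Q_n(\hb^{\,\M})$,
\[
\frac{c_{\min}}2\|\hb-\hb^{\,\M}\|_2^2\le L_n(\hb)-L_n(\hb^{\,\M})\le P(\hb^{\,\M})-P(\hb)\le B_n\|\hb-\hb^{\,\M}\|_2 .
\]
This proves \eqref{eq:dist} and (b).

For (a), the relation $\hb\in\M$ gives $\widehat S\subseteq S_0$ and $\widehat T\subseteq T_0$. The reverse inclusions hold when $\|\hD\|_\infty<\mu_n$ and $\|D\hD\|_\infty<\nu_n$, which by B4 has probability tending to one. A group is active exactly when it meets the support, so $\widehat S=S_0$ implies $\widehat\A=\A_0$.
\end{proof}

The oracle property is now proved. The rest of this section shows how its hypotheses can be met.

\begin{prop}\label{prop:sup}
Under Assumptions B1--B3, $\|\hD\|_\infty/\rho_n=O_p(1)$. Hence B4 holds whenever $\mu_n\gg\rho_n$ and $\nu_n\gg\rho_n$.
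\end{prop}

\begin{proof}
Work again on the event in B2. Let the columns of $U$ be an orthonormal basis of $\M$, and put $K=U(U^\top\hS U)^{-1}U^\top$. Minimizing \eqref{eq:loss} on $\M$ gives $\hb^{\,\M}-\beta^0=Kz$. Since $K\hS K=K$, we have $\|Ke_j\|_n^2=K_{jj}\le1/c_{\min}$. Lemma~\ref{lem:noise} with $y_j=Ke_j$ yields $\|Kz\|_\infty=O_p(\sqrt{\log p/n})$. Now use \eqref{eq:dist} and $\|D\hD\|_\infty\le2\|\hD\|_\infty$.
\end{proof}

\begin{rmk}
Suppose that $s_n\le n^{1/4}$, $\log p\le n^{1/4}$, $\|\tb-\beta^0\|_\infty=O_p(n^{-1/4})$, and $\mu_n,\nu_n$ are bounded away from zero. Take all $\gamma_k=4$, all $\lambda_{kn}=\lambda_n$, and $\delta_n=1/n$. The weights occurring in $P$ are uniformly $O_p(1)$. As $|\A_0|\le s_n$ and $q_n\le2s_n$, we get $B_n=O_p(\lambda_nn^{1/8})$. The reciprocals of the weights occurring in B3 are uniformly $O_p(1/n)$. Given B1 and B2, Assumptions B3 and B4 thus hold for $n^{-3/4}\le\lambda_n\le n^{-1/4}$. The choice $\lambda_n=n^{-3/4}$ also gives $B_n=o_p(n^{-1/2})$, so (a) and (b) hold together.
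\end{rmk}

\section{Comparison with the Printed Theorem:}

\subsection{Hypotheses:}

Theorem~20 of RP assumes their conditions A1--A9. Conditions A1--A3 are B1 together with a positive lower bound on the $w_i$, and A9 is the eigenvalue part of B2. The others read as follows in our notation.
\begin{itemize}
\item[A4.] For some $\kappa_0>0$, with probability tending to one, $\|y\|_n^2\ge\kappa_0\|y_{S_0}\|_2^2$ whenever $\|y_{S_0^c}\|_1\le3\|y_{S_0}\|_1$.
\item[A5.] $s_n\log p=o(n)$.
\item[A6.] $\mu_n\gg\sqrt{s_n\log p/n}$.
\item[A7.] $\|\tb-\beta^0\|_\infty=O_p(r_n)$ with $r_n=o(\mu_n)$, and $\delta_n\downarrow0$.
\item[A8.] Each $\lambda_{kn}\to0$; $\ell_n:=\lambda_{1n}\sqrt{s_n}+\lambda_{2n}\sqrt{|\A_0|}+\lambda_{3n}\sqrt{q_n}\to0$; and $\lambda_{1n}\gg\sqrt{\log p/n}$, $\lambda_{2n}\gg\sqrt{\log G/n}$.
\end{itemize}
It also assumes the hypotheses of their Propositions~17--19. These are B4, its group analogue
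\begin{equation}\label{eq:group}
\max_g\|\hD_{(g)}\|_2=o_p\Bigl(\min_{g\in\A_0}\|\beta^0_{(g)}\|_2\Bigr),
\end{equation}
and
\begin{equation}\label{eq:printed}
\lambda_{1n}\min_{S_0^c}a_j\gg\sqrt{\tfrac{\log p}n},\qquad
\lambda_{2n}\min_{\A_0^c}b_g\gg\sqrt{\tfrac{\log G}n},\qquad
\lambda_{3n}\min_{T_0^c}c_j\gg\sqrt{\tfrac{\log p}n}.
\end{equation}
The first printed conclusion is that of Theorem~\ref{thm:main}(a). The second is that $\hb_{S_0}$ is within $o_p(n^{-1/2})$ of weighted least squares on $S_0$, provided that $\ell_n=o(n^{-1/2})$. This proviso forces $\sqrt n\lambda_{1n}\to0$, whereas A8 forces $\sqrt n\lambda_{1n}\to\infty$. The second printed conclusion is therefore vacuous. Theorem~\ref{thm:main} does not assume A8, so the conflict does not arise.

RP's proof relies on three further facts that are not among its hypotheses:
\begin{enumerate}
\item[(i)] The columns of $X$ are normalized (proof of their Lemma~11).
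\item[(ii)] The weights occurring in $P$ are uniformly $O_p(1)$ (proofs of their Proposition~15 and Theorem~20).
\item[(iii)] The quantity $\eta_n=\sqrt{s_n}\,(\sqrt{s_n\log p/n}+\ell_n)$ is negligible against both $\lambda_{1n}\min_{S_0^c}a_j$ and $\lambda_{3n}\min_{T_0^c}c_j$ (proofs of their Propositions~17 and~19, where this is said to follow from \eqref{eq:printed}).
\end{enumerate}
Fact (i) supplies the diagonal bound in B2. Fact (ii) gives $B_n=O_p(\ell_n)$, so their proviso implies the one in part (b). It also gives $\rho_n\le\sqrt{m_n}\rho_n=O_p(\eta_n)$, and since $F_0\subseteq T_0^c$, fact (iii) then implies B3. Theorem~\ref{thm:main} thus applies whenever these steps of their proof are valid. It uses none of A4--A8 and no lower bound on the group penalty.

\subsection{Counterexamples:}

Throughout this subsection $W=I$, the design is deterministic, the errors are independent $N(0,1)$, and $\gamma_1=\gamma_2=\gamma_3=1$. The first example refutes the printed theorem and shows that $B_n$ cannot be removed from $\rho_n$. Its mechanism, shrinkage bias passing through a correlated design, is familiar from the LASSO \citep{zhaoyu,zou}.

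\begin{prop}\label{prop:false}
There is a model with $p=4$ that satisfies A1--A9, B4, \eqref{eq:group}, and \eqref{eq:printed}, and in which $\Pb(\widehat S=S_0)\to0$ and $\Pb(\widehat T=T_0)\to0$.
\end{prop}

\begin{proof}
Take $\beta^0=(1,1,0,0)^\top$ with groups $\{1,2,3\}$ and $\{4\}$. For $n\ge4$ choose $X$ so that
\[
\hS=\begin{pmatrix}H&0\\0&1\end{pmatrix},\qquad
H=\begin{pmatrix}1&0&0\\0&1&1/2\\0&1/2&1\end{pmatrix}.
\]
Let $\tb$ be ordinary least squares, and set
\[
\delta_n=1/\log n,\qquad \lambda_{1n}=\lambda_{3n}=n^{-1/3},\qquad \lambda_{2n}=n^{-1/4}.
\]
The eigenvalues of $\hS$ lie in $[1/2,3/2]$, and A1--A9 hold with $r_n=n^{-1/2}$. All weights are bounded away from zero in probability, which gives \eqref{eq:printed}.

Optimality means that $\hS\hD=z-\xi$ for a subgradient $\xi$ of $P+R$ at $\hb$. Every weight is at most $\log n$, so $\xi=O(n^{-1/4}\log n)$. Hence $\hD\to0$ in probability, which gives B4 and \eqref{eq:group}. It also shows that, with probability tending to one, the penalty on the first group is differentiable at $\hb$, with gradient
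\[
\lambda_{2n}b_1\frac{\hb_{(1)}}{\|\hb_{(1)}\|_2}=\lambda_{2n}\bigl\{(\tfrac12,\tfrac12,0)^\top+o_p(1)\bigr\}.
\]
The vector $z$ and the coordinate and fusion parts of $\xi$ are $O_p(n^{-1/3}\log n)=o_p(\lambda_{2n})$. The first three optimality equations therefore give
\[
\lambda_{2n}^{-1}\hD_{(1)}\longrightarrow-H^{-1}(\tfrac12,\tfrac12,0)^\top=(-\tfrac12,-\tfrac23,\tfrac13)^\top
\]
in probability. Thus $\hb_3\ne0$ and $\hb_1\ne\hb_2$ with probability tending to one.
\end{proof}

One might try to save the printed statement by deleting the lower bounds in A8 and imposing $\ell_n=o(n^{-1/2})$ throughout. The next example shows that this fails too, and that $\sqrt{m_n}$ cannot be removed from B3.

\begin{prop}\label{prop:block}
There is a model that satisfies A1--A7, A9, B4, \eqref{eq:group}, \eqref{eq:printed}, and $\ell_n+B_n=o(n^{-1/2})$, and in which $\Pb(\widehat T=T_0)\to0$.
\end{prop}

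\begin{proof}
For large $n$ let $m=2\lfloor\sqrt n\rfloor$, $p=m+1$, and $\hS=I_p$. Take $\beta^0=(1,\dots,1,0)^\top$ with groups $\{1,\dots,m\}$ and $\{p\}$. Let $\tb=\beta^0$, which A7 permits, and set $\delta_n=n^{-2/3}$ and all $\lambda_{kn}=1/n$. Each term of $P$ then has coefficient at most $1/n$, and each term of $R$ has coefficient $n^{-1/3}$. So A1--A7, A9, and \eqref{eq:printed} hold, and $\ell_n+B_n=O(n^{-3/4})$. The optimality equations give $\|\hD\|_\infty\le\|z\|_\infty+4n^{-1/3}=o_p(1)$, which implies B4 and \eqref{eq:group}.

Let $v$ equal $1$ on the first $m/2$ coordinates, $-1$ on the next $m/2$, and $0$ on the last. If $\widehat T=T_0$, then $v^\top\hD=0$, so for every real $\tau$
\[
0\le Q_n(\hb+\tau v)-Q_n(\hb)\le\tfrac12m\tau^2-\tau z^\top v+|\tau|\{P(v)+R(v)\}.
\]
Dividing by $|\tau|$ and letting $\tau\to0$ from both sides gives
\[
|z^\top v|\le P(v)+R(v)\le(m+\sqrt m+1)/n+2n^{-1/3}=O(n^{-1/3}).
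\]
But $z^\top v\sim N(0,m/n)$ has standard deviation of order $n^{-1/4}$, so the probability of this inequality tends to zero.
\end{proof}

\begin{rmk}
The oracle in part (b) differs from that of RP only if $F_0\ne\emptyset$, and in that case the change is unavoidable. Let $j\in F_0$, and let $\hb^{\,\mathrm{or}}$ be least squares on $S_0$. In the Gaussian setting of this subsection, A9 makes $\hb^{\,\mathrm{or}}_j-\hb^{\,\mathrm{or}}_{j-1}$ a centered normal variable with variance at least $2/(nc_{\max})$. On the event $\widehat T=T_0$ we have $\hb_j=\hb_{j-1}$, and hence
\[
\|\hb_{S_0}-\hb^{\,\mathrm{or}}\|_2\ge|\hb^{\,\mathrm{or}}_j-\hb^{\,\mathrm{or}}_{j-1}|/\sqrt2 .
\]
So no estimator that recovers $T_0$ with probability tending to one can be within $o_p(n^{-1/2})$ of $\hb^{\,\mathrm{or}}$.
\end{rmk}

\section{Conclusions:}

The oracle theorem for the Adaptive Weighted Group Fused LASSO fails under its printed hypotheses. It holds, with the oracle that respects ties, once the inactive penalties dominate both noise and bias as in Assumption B3. The proof consists of a projection inequality, a union bound, and strong convexity on the true model.

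The argument has limitations. The exact cancellation in Lemma~\ref{lem:proj} relies on the quadratic loss, whereas the witness method covers other losses as well. Assumption B3 is sufficient, and neither $B_n$ nor $\sqrt{m_n}$ can be dropped from it in general, but particular designs may need less. Finally, we do not claim that tuning parameters chosen by cross-validation satisfy B3.

\end{document}
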